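\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Polynomial Jordan Theorem for\\ Real-Valued Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Although a real-valued transformer can read only a limited number of bits of its input, a good embedding may let it operate on bits that it cannot read: a single small transformer adds modulo every $N$. We ask which other group operations are this cheap, allowing arbitrary real weights, embeddings, and unembeddings. We prove that if a softmax transformer of any depth predicts products in a finite group using $s$ operations, then the group has an abelian normal subgroup with $\mathrm{poly}(s)$ generators and index $2^{\mathrm{poly}(s)}$. Together with two constructions, this determines the optimal size, up to a polynomial, for abelian groups, symmetric groups, and general linear groups over prime fields. For example, the XOR of two $m$-bit tokens requires size $m^{\Theta(1)}$, and a fixed architecture with $n$ positions can XOR only $O(n^4)$ bits. All these tasks have split VC dimension at most $1$.
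\end{abstract}

\section{Introduction}

Lower bounds for transformers with unlimited precision have mostly come from VC dimension. Kozachinskiy et al.\ (2025) introduced split VC dimension to treat one-layer transformers. Dooley et al.\ (2026) reached multi-layer softmax transformers, proving that their VC dimension at length $n$ is $O(n^4)$ and that they can access only $O(n^4)$ bits of a real number, however it is encoded in a token. Pasten et al.\ (2026) then obtained, by diagonalization, a computable language that no such transformer recognizes.

A transformer need not access bits in order to compute with them. If residues modulo $2^m$ are embedded as points on a circle, they can be added at a cost independent of $m$. Networks trained on group multiplication tables (Power et al., 2022) have been observed to find such embeddings, built from group representations (Nanda et al., 2023; Chughtai et al., 2023). Could a cleverer embedding make the XOR of two $m$-bit tokens, or the composition of two permutations of $m$ points, cost only $\mathrm{polylog}(m)$ operations?

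Earlier methods do not settle this question. Split VC dimension is at most $1$ for every group. Work on group composition has concentrated on long products in a fixed group (Liu et al., 2023; Marchetti et al., 2026). Closer to our question is the model theory of arbitrary embeddings, which Walsberg (2025) calls trace definability. Results of Chernikov and Starchenko (2018) and Chernikov et al.\ (2020) prevent a fixed network from expressing point--line incidence over arbitrarily large finite fields. They give no polynomial dependence on the size of the network, and they do not address XOR.

We show that the savings available from real embeddings are confined to an abelian subgroup with few generators (Thm.~\ref{thm:main}). The conclusion has the form of Jordan's theorem on finite groups of matrices, with the size of the transformer in place of the dimension of the matrices. It implies the following.
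\begin{itemize}
\item The optimal size for an abelian group is polynomially related to its number of generators, whatever its order.
\item For XOR, permutations, and invertible matrices modulo a prime, real embeddings save at most a polynomial over binary notation.
\item The three-party XOR tensor on $m$ bits has sign-rank $m^{\Theta(1)}$.
\end{itemize}
Tab.~\ref{tab:bounds} collects the bounds for transformers.

\begin{table}[h]
\caption{Predicting the product of two tokens (Cor.~\ref{cor:table}).}
\label{tab:bounds}
\centering\small\medskip
\begin{tabular}{lll}
\toprule
group & optimal size & limit for a fixed architecture \\
\midrule
cyclic & $\Theta(1)$ & none \\
abelian of rank $r$ & $r^{\Theta(1)}$ & $r\in O(n^4)$ \\
$\Z_2^m$ (XOR) or $S_m$ & $m^{\Theta(1)}$ & $m\in O(n^4)$ \\
$\mathrm{GL}_m(\F_q)$, $m\ge2$, $q$ prime & $(m\log q)^{\Theta(1)}$ & $m\in O(n^4)$, $\log q\in O(n^8)$ \\
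\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Notation}

Groups are finite, and random group elements are uniform. The \emph{rank} of an abelian group is its least number of generators, which is the largest $r$ such that it contains $\Z_q^r$ for some prime $q$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For functions on a group, $\langle f,f'\rangle=\E_c f(c)f'(c)$ and $\|f\|_2^2=\langle f,f\rangle$. The group acts on these functions isometrically by $(gf)(c)=f(cg)$. Implied constants are absolute, except that bounds in terms of $n$ may depend on the architecture.

\subsection{Previous results}

We need three results from real geometry. The first underlies the VC bound of Karpinski and Macintyre (1997).

\begin{theorem}[see Anthony and Bartlett, 1999, Thm.~7.6]\label{thm:signs}
Let $f_1,\dots,f_J\colon\R^p\to\R$ be smooth. Suppose that every intersection of at most $p$ level sets of these functions has at most $C_0$ connected components. Then the functions realize at most $C_0(2J+1)^p$ sign vectors in $\{-,0,+\}^J$.
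\end{theorem}

Analytic functions $g_1,\dots,g_\ell$ on $\R^p$ form a \emph{Pfaffian chain} of degree $\alpha\geq 1$ if every partial derivative of $g_i$ is a polynomial of degree at most $\alpha$ in $x,g_1,\dots,g_i$.

\begin{theorem}[Khovanskii, 1991; see Gabrielov and Vorobjov, 2004]\label{thm:khov}
For such a chain, the common zero set of finitely many polynomials of degree at most $N\ge1$ in $x,g_1,\dots,g_\ell$ has at most $2^{O(\ell^2+(p+\ell)\log(p(\alpha+N)))}$ connected components.
\end{theorem}

\begin{theorem}[see Basu et al., 2006, Ch.~14]\label{thm:qe}
An existential formula over $\R$ with at most $v$ variables and $v$ polynomials, each of degree at most $6$, is equivalent to a Boolean combination of sign conditions on $N$ polynomials of degree at most $N$, where $\log N\le (2v)^{O(1)}$.
\end{theorem}

We also need two results about groups.

\begin{theorem}[Chang, 2002]\label{thm:chang}
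Let $q$ be prime and let $U\subseteq\Z_q^r$ have density $\alpha$. The characters $\chi$ with $|\E_{g\in U}\chi(g)|\ge1/2$ span a subspace of the dual group of dimension $O(\log(2/\alpha))$.
\end{theorem}

\begin{theorem}[Nikolov and Segal, 2012, Thm.~1.2, for two generators]\label{thm:ns}
There is an absolute constant $\kappa\ge1$ such that, in any finite group $K=\langle g,h\rangle$, each element of $[K,K]$ is a product of at most $\kappa$ commutators $[x,y]$ with $x\in K$ and $y\in\{g^{\pm1},h^{\pm1}\}$.
\end{theorem}

\subsection{Transformers}

Our transformers are those of Dooley et al.\ (2026, App.~A). There are $n$ positions, each holding a vector in $\R^d$, and $L$ layers. A layer applies a sum of $H$ softmax attention heads and then a ReLU feed-forward network of hidden width $d$. Each of these steps has a residual connection followed by layer normalization with a positive stabilizer. The \emph{size} at length $n$ is $LHnd(n+d)$, the order of the number of operations performed. Our lower bounds apply to a larger class.

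\begin{definition}
A \emph{circuit} is a straight-line program built from real constants, $+$, $\times$, $\exp$, $v\mapsto v^{-1/2}$, and ReLU. A \emph{branch} is obtained by replacing each ReLU with either the identity or zero. We require that, in every branch and on every input, all arguments of $v^{-1/2}$ be positive. The \emph{size} is the number of inputs and gates.
\end{definition}

A transformer of size $s$, masked or not, is a circuit of size $O(s)$. Indeed, softmax denominators are sums of exponentials, and layer normalization takes the square root of a sum of squares plus a positive constant.

\section{Main results}

\subsection{The product task}

We read the output as in next-token prediction.

\begin{definition}
A circuit $F\colon\R^d\times\R^d\to\R^d$ \emph{multiplies in $G$ with error $\eta$} if there are embeddings $x,y\colon G\to\R^d$ and affine functions $u_c\colon\R^d\to\R$, for $c\in G$, such that all but at most an $\eta$ fraction of the pairs $(a,b)$ satisfy
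\[
u_{ab}\bigl(F(x(a),y(b))\bigr)>u_c\bigl(F(x(a),y(b))\bigr)\qquad\text{for all }c\ne ab.
\]
For a transformer, $x(a)$ and $y(b)$ occupy the first two positions, the remaining positions hold arbitrary fixed vectors, and $F$ is the final vector at position $n$. If no error is mentioned, it is zero.
\end{definition}

The embeddings and the unembedding $(u_c)$ do not count toward the size. No margin is required, and all weights may depend on $G$ and $n$. A transformer that predicts the product of $n\ge2$ tokens also solves this task, since the other tokens can be set to the identity.

\begin{proposition}
The language $\{(a,b,c)\in G^3\mid ab=c\}$ has split VC dimension at most $1$.
\end{proposition}
\begin{proof}
Split VC dimension treats some positions as parameters indexing a family of sets. With no parameter position, there is one set. With one, the sets are pairwise disjoint. With more, each set has at most one element. None of these families shatters two points.
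\end{proof}

\subsection{The structure theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that a circuit $F\colon\R^d\times\R^d\to\R^d$ of size $s$ multiplies in $G$ with error $1/(100d)$, and put $V=(2d)^Cs^2$. Then
\begin{enumerate}
\item[(a)] every abelian subgroup of $G$ has rank at most $V$;
\item[(b)] $G$ has an abelian normal subgroup of index at most $2^{V^2}$.
\end{enumerate}
For a fixed transformer architecture at length $n$, we have $V\in O(n^4)$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof occupies Apps.~\ref{app:frame}--\ref{app:main}.

Suppose first that the output were one real number. The unembedding would assign disjoint intervals to the elements of $G$, and so would order them. For XOR, comparing $c$ with $c\oplus h$ in this order yields a bit that flips when $h$ is added to $c$. Two runs of the transformer compute this bit, although the task never asked for it.

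In higher dimension, the outputs representing $c$ form a cloud $\mu_c$, and different clouds may be extremely close. For a nontrivial subgroup $K$, we sample outputs representing elements of $cK$ and use them to choose coordinates. We make this choice so stably that $\mathrm{poly}(d)$ samples suffice, with no ambiguity of rotation or sign. The first two moments of $\mu_c$ in these coordinates give a function $f_K(c)$ that some element of $K$ moves by $1/\mathrm{poly}(d)$.

Every translate of every $f_K$ can be estimated from $\mathrm{poly}(d)$ runs of the transformer. Counting sign patterns shows that a $2^{-V^2}$ fraction of $G$ nearly fixes all these translates. If $g$ and $h$ do so, then by Thm.~\ref{thm:ns} so does the commutator subgroup of $\langle g,h\rangle$, which must therefore be trivial. This gives (b). For (a), we combine the counting with Thm.~\ref{thm:chang}.
\end{proof}

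\section{Particular groups}

\subsection{Expressible products}

The following upper bounds adapt familiar constructions to our architecture. The first implements the algorithm described by Chughtai et al.\ (2023). Both are proved in App.~\ref{app:upper}.

\begin{proposition}\label{prop:rep}
For every $r$, there is a one-layer transformer with fixed weights, $r^2$ heads, and dimension $3r^2+2$ that, at length $2$, multiplies in every finite subgroup of the orthogonal group $\mathrm{O}(r)$.
\end{proposition}

\begin{proposition}\label{prop:bool}
Suppose that, under some injective binary encoding, multiplication in $G$ has a NAND circuit with $S$ inputs and gates. Then a transformer of size $O(S^3)$ multiplies in $G$.
\end{proposition}

\subsection{Non-expressible products}

\begin{corollary}\label{cor:table}
The bounds in Tab.~\ref{tab:bounds} hold. Moreover, every nonabelian simple group $G$ requires size $(\log|G|)^{\Omega(1)}$.
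\end{corollary}
\begin{proof}
An abelian group of rank $r$ embeds in $\mathrm{O}(2r)$, and $S_m$ embeds in $\mathrm{O}(m)$, so Prop.~\ref{prop:rep} applies to them. Prop.~\ref{prop:bool} applies to $\mathrm{GL}_m(\F_q)$.

For the lower bounds, $S_m$ contains $\Z_2^{\lfloor m/2\rfloor}$ and $\mathrm{GL}_m(\F_q)$ contains $\Z_q^{m-1}$, so Thm.~\ref{thm:main}(a) bounds $r$ and $m$. The group $\mathrm{GL}_m(\F_q)$ also contains the affine group of $\F_q$, whose abelian subgroups have index at least $q-1$. Part (b), applied to this subgroup, gives $\log(q-1)\le V^2$. For a nonabelian simple group it gives $\log|G|\le V^2$.
\end{proof}

The theorem has content even for bilinear circuits. The \emph{sign-rank} of the XOR tensor is the least $r$ for which some real expression $\sum_{i\le r}x_i(a)y_i(b)z_i(c)$ is positive when $a\oplus b=c$ and negative otherwise.

\begin{corollary}
The XOR tensor on $m$ bits has sign-rank $m^{\Theta(1)}$.
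\end{corollary}
\begin{proof}
Such an expression lets the coordinatewise product, a circuit of size $3r$, multiply in $\Z_2^m$. Hence $m\le9r^2(2r)^C$. Conversely, $1-m+\sum_i(-1)^{a_i+b_i+c_i}$ has the required signs.
\end{proof}

Three players with public randomness can test $a\oplus b=c$ with constant communication. Whether such a separation from sign-rank occurs for matrices is a question going back to Linial et al.\ (2007).

\subsection{Discussion}

The obstruction in Thm.~\ref{thm:main} does not come from the unembedding alone, since any number of classes can be arranged on a circle. It also depends on the gates. If sine and cosine were allowed, the map $(x,y)\mapsto(\cos xy,\sin xy)$ would realize every finite multiplication table: take the $y(b)$ rationally independent and choose each $x(a)$ by Kronecker's theorem. Sinusoidal and rotary position encodings contribute only constants, so the theorem covers them.

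Part (b) depends on the classification of finite simple groups through Thm.~\ref{thm:ns}. Part (a), and hence the results on XOR and permutations, does not.

\section{Future research}

We have not optimized the exponents, and it would be interesting to know whether $V^2$ can be replaced by $V$ in part (b). Our proof uses the linearity of the unembedding, so it leaves open whether a binary classifier that only verifies $a\oplus b=c$ needs size $m^{\Omega(1)}$. We also do not know whether the error $1/(100d)$ can be raised to a constant while keeping the bounds polynomial in $d$.

\section*{Use of artificial intelligence}

This paper, including its proofs, was produced by an AI system.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
N.~Alon, J.~Fox, Y.~Zhao (2019). Efficient arithmetic regularity and removal lemmas for induced bipartite patterns. \emph{Discrete Analysis}.

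M.~Anthony, P.~Bartlett (1999). \emph{Neural Network Learning: Theoretical Foundations}.

S.~Basu, R.~Pollack, M.-F.~Roy (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd ed.

M.-C.~Chang (2002). A polynomial bound in Freiman's theorem. \emph{Duke Math.\ J.}

A.~Chernikov, D.~Galvin, S.~Starchenko (2020). Cutting lemma and Zarankiewicz's problem in distal structures. \emph{Selecta Math.}

A.~Chernikov, S.~Starchenko (2018). Regularity lemma for distal structures. \emph{JEMS}.

B.~Chughtai, L.~Chan, N.~Nanda (2023). A toy model of universality. \emph{ICML}.

E.~Croot, O.~Sisask (2010). A probabilistic technique for finding almost-periods of convolutions. \emph{GAFA}.

G.~Dooley, A.~Yang, Y.~J.~Zhu, D.~Chiang, P.~Cholak, A.~Pillay (2026). VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.

J.~Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{JCSS}.

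C.~Franks (2018). Operator scaling with specified marginals. \emph{STOC}.

A.~Gabrielov, N.~Vorobjov (2004). Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}.

L.~Hamilton, A.~Moitra (2019). The Paulsen problem made simple. \emph{ITCS}.

M.~Karpinski, A.~Macintyre (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{JCSS}.

A.~Khovanskii (1991). \emph{Fewnomials}.

A.~Kozachinskiy et al.\ (2025). Strassen attention, split VC dimension and compositionality in transformers. \emph{NeurIPS}.

N.~Linial, S.~Mendelson, G.~Schechtman, A.~Shraibman (2007). Complexity measures of sign matrices. \emph{Combinatorica}.

B.~Liu et al.\ (2023). Transformers learn shortcuts to automata. \emph{ICLR}.

G.~L.~Marchetti et al.\ (2026). Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655.

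N.~Nanda et al.\ (2023). Progress measures for grokking via mechanistic interpretability. \emph{ICLR}.

N.~Nikolov, J.~Schneider, A.~Thom (2018). Some remarks on finitarily approximable groups. \emph{J.\ \'Ec.\ polytech.\ Math.}

N.~Nikolov, D.~Segal (2012). Generators and commutators in finite groups; abstract quotients of compact groups. \emph{Invent.\ Math.}

H.~Pasten, A.~Kozachinskiy, C.~Rojas (2026). Computable functions not realized by transformers without CoT. arXiv:2612.19070.

A.~Power et al.\ (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.

D.~Tyler (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann.\ Statist.}

R.~Vershynin (2018). \emph{High-Dimensional Probability}.

E.~Walsberg (2025). Trace definability I: preservation and characterizations. arXiv:2504.05566.
\par}

\appendix

\section{Choosing coordinates from a sample}\label{app:frame}

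We use a version of the radial normalization of Tyler (1987) and Forster (2002). As in Franks (2018), the change of coordinates is triangular and the target covariance has a prescribed spectrum. The stability proof extends the mass-transport argument of Hamilton and Moitra (2019) from vectors to oriented flags.

Fix $D\ge2$, and put
\[
\gamma=\frac1{D(D-1)},\qquad \beta_i=\frac1{2D}+\gamma(i-1),\qquad \Lambda=\operatorname{diag}(\beta_1,\dots,\beta_D),
\]
so that $\tr\Lambda=1$. Let $\mathcal T$ be the group of upper triangular $D\times D$ matrices with positive diagonal. For an invertible matrix $R$ and a probability measure $\lambda$ on $\R^D\setminus\{0\}$, write
\[
\nu_R(\xi)=\frac{R\xi}{|R\xi|},\qquad \Sigma_R(\lambda)=\E_{\xi\sim\lambda}\,\nu_R(\xi)\nu_R(\xi)^\top.
\]

\begin{lemma}\label{lem:stable}
Let $R,R'\in\mathcal T$ and $\epsilon=\|\Sigma_R(\lambda)-\Lambda\|+\|\Sigma_{R'}(\lambda)-\Lambda\|$. Then
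\[
\E_{\xi\sim\lambda}|\nu_R(\xi)-\nu_{R'}(\xi)|^2\le10D^5\epsilon.
\]
\end{lemma}

\begin{proof}
Push $\lambda$ forward by $\nu_R$ and replace $R'$ by $R'R^{-1}$. We may thus assume that $R=I$ and that $\lambda$ lives on the unit sphere. Write $R'=OP$, with $O$ orthogonal and $P$ positive definite. Choose an orthonormal eigenbasis of $P$, in decreasing order of eigenvalue, and let $S_a$ project onto its first $a$ vectors. Up to a positive scalar, $P=\prod_{a<D}\exp(t_aS_a)$ with $t_a\ge0$. Put $Q=\sum_{a<D}S_a$.

Let $v$ be a unit decomposable $j$-vector, and let $\Pi$ be the orthogonal projection onto the corresponding subspace. Let $v'=Pv/|Pv|$, with projection $\Pi'$. We claim that
\begin{equation}\label{eq:move}
|v'-v|^2\le2D\tr\bigl(Q(\Pi'-\Pi)\bigr).
\end{equation}
Apply the factors of $P$ one at a time. Along the flow $\exp(tS_a)$, we have $\dot\Pi=(I-\Pi)S_a\Pi+\Pi S_a(I-\Pi)$. In the eigenbasis, using $\Pi^2=\Pi$, this gives
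\[
\frac{d}{dt}\tr(S_b\Pi)=2\sum_{i\le\min(a,b)}\ \sum_{l>\max(a,b)}\Pi_{il}^2\ge0.
\]
So the $a$-th factor increases $\tr(Q\Pi)$ by at least as much as it increases $\tr(S_a\Pi)$.

Let $v_X$ and $\tilde v_X$, indexed by $j$-subsets $X$, be the coordinates of the unit $j$-vector just before and after this factor. Put $N(X)=|X\cap\{1,\dots,a\}|$. By Cauchy--Binet, $\tr(S_a\Pi)=\sum_XN(X)v_X^2$. The coordinate $\tilde v_X$ is $v_X$ times a positive number that is nondecreasing in $N(X)$. Hence, for some $\theta\in\Z+\frac12$, the differences $\tilde v_X^2-v_X^2$ and $N(X)-\theta$ never have opposite signs. The increase in $\tr(S_a\Pi)$ is therefore
\[
\sum_X(N(X)-\theta)(\tilde v_X^2-v_X^2)\ge\tfrac12\sum_X|\tilde v_X^2-v_X^2|\ge\tfrac12|\tilde v-v|^2.
\]
Summing over the $D-1$ factors and using Cauchy--Schwarz proves \eqref{eq:move}.

Now return to the standard basis. Let $v_j=e_1\wedge\dots\wedge e_j$, with projection $\Pi_j$, for $1\le j\le D$. Since $R'\in\mathcal T$, we have $v_j'=O^\top v_j$ and $\Pi_j'=O^\top\Pi_jO$. Our choice of $\Lambda$ makes $\Lambda+\gamma\sum_j\Pi_j$ a scalar matrix. Thus
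\[
\Sigma_P-\Sigma_I+\gamma\sum_j(\Pi_j'-\Pi_j)=O^\top(\Sigma_{R'}-\Lambda)O-(\Sigma_I-\Lambda),
\]
which has operator norm at most $\epsilon$. Apply \eqref{eq:move} to each $\xi$ and each $v_j$. Since $Q$ is positive semidefinite and $\tr Q\le D^2/2$, we get
\[
\E|\nu_P(\xi)-\xi|^2+\gamma\sum_j|v_j'-v_j|^2\le D^3\epsilon.
\]
Put $v_0=v_0'=1$. For every vector $w$, we have $\langle e_j,w\rangle=\langle v_j,v_{j-1}\wedge w\rangle$ and $\langle O^\top e_j,w\rangle=\langle v_j',v_{j-1}'\wedge w\rangle$. Consequently,
\[
|O^\top e_j-e_j|\le|v_j'-v_j|+|v_{j-1}'-v_{j-1}|,
\]
and $\|O-I\|^2\le4D^3\epsilon/\gamma\le4D^5\epsilon$. Finally, $\nu_{R'}=O\nu_P$, so $\E|\nu_{R'}(\xi)-\xi|^2\le8D^5\epsilon+2D^3\epsilon$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $k\ge2D^2$, and suppose that any $D$ of the vectors $\bar\xi=(\xi_1,\dots,\xi_k)$ are linearly independent. There is a matrix $R(\bar\xi)\in\mathcal T$, unique up to a positive scalar, whose $\Sigma_R$ equals $\Lambda$ for the uniform measure on these vectors.
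\end{lemma}

\begin{proof}
Consider the scale-invariant function
\[
\phi(R)=\frac1k\sum_l\ln|R\xi_l|-\sum_i\beta_i\ln R_{ii}
\]
on $\mathcal T$, and normalize $\|R\|=1$. Because any $D$ of the vectors span $\R^D$, all but at most $D-1$ of the numbers $|R\xi_l|$ exceed a positive constant independent of $R$. Each of the others is at least $|\xi_l|\det R$. Also $R_{ii}\le1$. Therefore
\[
\phi(R)\ge\text{const}+\Bigl(\frac1{2D}-\frac{D-1}k\Bigr)\ln\frac1{\det R},
\]
and $\phi$ attains its minimum. Differentiating there along $(I+tE)R$ gives $\tr(E(\Sigma_R-\Lambda))=0$ for every upper triangular $E$. As $\Sigma_R-\Lambda$ is symmetric, it vanishes.

If $R'$ is another solution, Lem.~\ref{lem:stable} with $\epsilon=0$ makes every $\xi_l$ an eigenvector of $R^{-1}R'$. A matrix with $D+1$ eigenvectors in general position is scalar.
\end{proof}

For $\xi_0\ne0$, we can now define
\[
\Psi(\xi_0;\bar\xi)=(\nu,\nu\nu^\top)\in[-1,1]^{D+D^2},\qquad\text{where }\nu=\nu_{R(\bar\xi)}(\xi_0).
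\]

\begin{lemma}\label{lem:vary}
There is $k\in O(D^{16})$ with the following property. Let $(\mu_i)$ be a finite family of at least two absolutely continuous probability measures on $\R^D$, with average $\lambda$. Let $u_i\in\R^D$, and let $\eta_i$ be the probability, for $\xi\sim\mu_i$, that $\langle u_i,\xi\rangle\le\langle u_j,\xi\rangle$ for some $j\ne i$. Assume $\E_i\eta_i\le1/(24D)$. Put $w_i=\E\,\Psi(\xi_0;\bar\xi)$, where $\xi_0\sim\mu_i$ and $\bar\xi\sim\lambda^k$ are independent. Then, for independent uniform $i,j$,
\[
\E_{i,j}|w_i-w_j|^2\ge(48D)^{-2}.
\]
\end{lemma}

\begin{proof}
For a unit vector $\theta$, the superlevel sets of $\langle\theta,\nu_R(\cdot)\rangle^2$ are positivity sets of quadratic forms. These form a class of VC dimension at most $D^2$. The VC inequality (Vershynin, 2018, Sec.~8.3), integrated over the level, gives
\[
\E_{\bar\xi}\|\Sigma_{R(\bar\xi)}(\lambda)-\Lambda\|\le\epsilon_k,\qquad\epsilon_k\in O(D/\sqrt k).
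\]
Choose $k\in O(D^{16})$ with $k\ge 2D^2$ and $100D^5\epsilon_k\le(96D)^{-2}$. Fix $R_0\in\mathcal T$ such that $\Sigma=\Sigma_{R_0}(\lambda)$ is within $\epsilon_k$ of $\Lambda$. In particular, all eigenvalues of $\Sigma$ are at least $1/(4D)$.

Let $w_i^0=(m_i,\Sigma_i)$ consist of the first and second moments of $\nu_{R_0}$ under $\mu_i$. The map $\nu\mapsto(\nu,\nu\nu^\top)$ is $\sqrt5$-Lipschitz on the sphere. By Jensen's inequality and Lem.~\ref{lem:stable},
\begin{equation}\label{eq:close}
\E_i|w_i-w_i^0|^2\le100D^5\epsilon_k\le(96D)^{-2}.
\end{equation}

Take $i\ne j$ with $u_i\ne u_j$. Let $\theta$ be the unit vector in the direction $R_0^{-\top}(u_i-u_j)$, and put $Y=\langle\theta,\nu_{R_0}(\xi)\rangle\in[-1,1]$. Under $\mu_i$, we have $Y>0$ except with probability at most $\eta_i$, so $\E Y\ge\E Y^2-2\eta_i$. Under $\mu_j$, we have $\E Y\le\eta_j$. Hence
\[
|m_i-m_j|\ge\frac1{4D}-\|\Sigma_i-\Sigma\|-2\eta_i-\eta_j.
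\]
This also holds if $u_i=u_j$, since then $\eta_i=1$.

Let $\Delta^2=\E_{i,j}|w_i^0-w_j^0|^2$. Since $i\ne j$ with probability at least $1/2$, the average of the left side over $i\ne j$ is at most $2\Delta$. Also $\E_i\|\Sigma_i-\Sigma\|\le\Delta$. Thus $3\Delta\ge1/(4D)-3/(24D)$, so $\Delta\ge1/(24D)$. The triangle inequality and \eqref{eq:close} finish the proof.
\end{proof}

\section{Functions that detect subgroups}\label{app:detect}

\begin{definition}
A $0/1$ matrix is \emph{$(B,p)$-tame} if, for every $t\ge1$, its restriction to any $t$ columns has at most $2^Bt^p$ distinct rows, and the same holds for its transpose.
\end{definition}

\begin{lemma}\label{lem:detect}
Under the hypotheses of Thm.~\ref{thm:main}, with $G$ nontrivial, put $D=d+1$ and $\delta=1/(192D^2)$. There is a finite $G$-invariant set $\mathcal W$ of functions $G\to[0,1]$ such that:
\begin{enumerate}
\item[(i)] for every nontrivial subgroup $K$, some $h\in K$ and $f\in\mathcal W$ satisfy $\|hf-f\|_2\ge\delta$;
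\item[(ii)] there is a random $0/1$ matrix $M$, indexed by $G\times\mathcal W$, with $\E M(c,f)=f(c)$, whose every outcome is $(B,p)$-tame, where $p\le D^{O(1)}$ and $B\le D^{O(1)}s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Append a constant coordinate $1$ to $F$, so that each $u_c$ becomes a vector in $\R^D$. Let $z$ be uniform in a ball about the origin, small enough that adding $z$ to the output preserves all the finitely many correct predictions. Let $\mu_c$ be the distribution of $F(x(c\sigma),y(\sigma^{-1}))+z$, for random $\sigma\in G$. It is absolutely continuous. A change of variable shows that, for all $a,b\in G$,
\begin{equation}\label{eq:sample}
F\bigl(x(a\sigma),y(\sigma^{-1}b)\bigr)+z\ \sim\ \mu_{ab}.
\end{equation}

For a nontrivial subgroup $K$, let $w_K(c)=\E\,\Psi(\xi_0;\bar\xi)$. Here $\xi_0\sim\mu_c$, and $\bar\xi$ consists of $k$ independent samples from the average of $\mu_{ch}$ over $h\in K$. Since $1/(100d)\le1/(48D)$, at least half of the cosets $cK$ have average error at most $1/(24D)$. Applying Lem.~\ref{lem:vary} to these cosets gives
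\[
\E_{c\in G,\,h\in K}|w_K(ch)-w_K(c)|^2\ge\tfrac12(48D)^{-2}.
\]
There are at most $2D^2$ coordinates. So, for some coordinate $j_K$ and some $h\in K$, the function $f_K=(1+(w_K)_{j_K})/2$ satisfies $\|hf_K-f_K\|_2\ge\delta$. Let $\mathcal W$ consist of all the translates $gf_K$. This proves (i).

For (ii), let $Z_j$ be the set of tuples $(\xi_0,\dots,\xi_k,\tau)$ for which there exist $R\in\mathcal T$ and $\rho_0,\dots,\rho_k>0$ such that the vectors $\nu_l=\rho_lR\xi_l$ satisfy
\[
|\nu_l|^2=1\ \ (0\le l\le k),\qquad\frac1k\sum_{l=1}^k\nu_l\nu_l^\top=\Lambda,\qquad(\nu_0,\nu_0\nu_0^\top)_j>\tau.
\]
In general position, membership in $Z_j$ means $\Psi_j>\tau$, by Lem.~\ref{lem:exist}. By Thm.~\ref{thm:qe}, membership in all the $Z_j$ is determined by the signs of $N$ polynomials of degree at most $N$, with $\log N\le D^{O(1)}$.

Draw independent copies $(\sigma_l,z_l)$ of $(\sigma,z)$, for $0\le l\le k$, and a uniform $\tau\in[-1,1]$. For each $f\in\mathcal W$, fix an expression $f=gf_K$, and set $b_0=g$ and $b_l=gh_l$ for independent random $h_1,\dots,h_k\in K$. Put
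\[
\xi_l=F\bigl(x(c\sigma_l),y(\sigma_l^{-1}b_l)\bigr)+z_l,
\]
and let $M(c,f)$ indicate whether $(\xi_0,\dots,\xi_k,\tau)\in Z_{j_K}$. By \eqref{eq:sample}, $\E M(c,f)=f_K(cg)=f(c)$.

Fix all the random choices, and let $p=d(k+1)$. The entry $M(c,f)$ depends on $c$ only through $\bar x=(x(c\sigma_l))_l\in\R^p$. It depends on $f$ only through $j_K$ and $\bar y=(y(\sigma_l^{-1}b_l))_l\in\R^p$. The $k+1$ copies of $F$ form a circuit of size $s'\in O(ps)$.

Fix $t$ columns. For each column and each branch of this circuit, list the arguments of the ReLUs and the $N$ polynomials evaluated at $(\xi_0,\dots,\xi_k,\tau)$. This gives at most $t2^{s'}(s'+N)$ analytic functions of $\bar x$. Their signs determine the correct branches, one ReLU at a time, and then determine the row.

Within a branch, the gate values form a Pfaffian chain of degree at most $3s'$. Indeed, by the chain rule each gate increases the degree of the derivatives by at most $3$, the worst case being $dw=-\frac12w^3\,dv$ for $w=v^{-1/2}$. Any $p$ of the listed functions therefore share a chain of length at most $ps'$. Thms.~\ref{thm:signs} and \ref{thm:khov} bound the number of rows by $2^Bt^p$, with
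\[
B\in O(p^4s^2+p^2s\log N).
\]
Exchanging $\bar x$ and $\bar y$ gives the bound for columns, with an additional factor of $2D^2$ for the choice of $j_K$.
\end{proof}

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}

The next lemma combines the standard sampling arguments of Dudley and Maurey.

\begin{lemma}\label{lem:net}
Let $M$ be a finite random matrix that is always $(B,p)$-tame, and let $0<\epsilon\le1/2$. In the $L^2$ norm of any probability distribution on columns, the rows of $\E M$ contain an $\epsilon$-net of size
\[
2^{O(\epsilon^{-2}(B+p\log(p/\epsilon)))}.
\]
The same holds with rows and columns exchanged.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/4$. Suppose that an outcome of $M$ has $P\ge2$ rows at pairwise distance greater than $\eta$. With positive probability, $t=\lceil2\eta^{-2}\ln P\rceil$ random columns distinguish all of them. So $P\le2^Bt^p$. Hence the rows of every outcome have an $\eta$-net of size at most $P_0$, where $\log P_0\in O(B+p\log(p/\epsilon))$.

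Take a maximal set of rows of $\E M$ at pairwise distance greater than $\epsilon$, and average $J=\lceil\eta^{-2}\rceil$ independent copies of $M$. Each row of the average has expected squared distance at most $1/(4J)$ from its mean. We can therefore fix the copies so that at least half of our rows are approximated within $\eta$. Each of these is within $2\eta$ of one of at most $P_0^J$ averages of net points, and no two are that close to the same average. Our set thus has size at most $2P_0^J$.
\end{proof}

We now pass from nets to approximate stabilizers, in the spirit of Croot and Sisask (2010) and Alon et al.\ (2019). We may assume that $G$ is nontrivial.

\begin{proof}[Proof of Thm.~\ref{thm:main}(a)]
It suffices to bound $r$ for a subgroup $A\cong\Z_q^r$, with $q$ prime and $r\ge1$. By averaging, the error on some product of cosets $aA\times Ab$ is at most $1/(100d)$. The embeddings $x(ag)$, $y(gb)$ and the unembedding $u_{agb}$ then show that $F$ multiplies in $A$ with this error. So assume $G=A$. Take $\mathcal W$ from Lem.~\ref{lem:detect}, and put $\epsilon=\delta/3$.

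For a probability distribution $\pi$ on $\mathcal W$, let
\[
U_\pi=\{g\in G\mid\E_{f\sim\pi}\|gf-f\|_2^2\le\epsilon^2\}.
\]
Give the columns of $\E M$ the distribution of $cf$, with $c$ uniform and $f\sim\pi$. Because $G$ is abelian, the squared distance between rows $g$ and $g'$ is $\E_f\|gf-g'f\|_2^2$. By Lem.~\ref{lem:net}, at most $2^{D^{O(1)}s^2}$ translates of $U_\pi$ cover $G$.

By Thm.~\ref{thm:chang}, the characters with $|\E_{g\in U_\pi}\chi(g)|\ge1/2$ span a space $W_\pi$ of dimension at most $V_1$, where $V_1\le D^{O(1)}s^2$ is independent of $\pi$. Parseval's identity gives
\[
\E_{f\sim\pi}\sum_{\chi\notin W_\pi}|\hat f(\chi)|^2
\le\E_{f\sim\pi}\,\E_{g\in U_\pi}\sum_\chi|\hat f(\chi)|^2\bigl(2-2\operatorname{Re}\chi(g)\bigr)\le\epsilon^2.
\]
By the minimax theorem, there is a random subspace $W$ of dimension at most $V_1$ such that $\E_W\sum_{\chi\notin W}|\hat f(\chi)|^2\le\epsilon^2$ for every $f\in\mathcal W$.

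Let $X$ be the set of characters that belong to $W$ with probability at least $1/2$. Then $\sum_{\chi\notin X}|\hat f(\chi)|^2\le2\epsilon^2$ for every $f\in\mathcal W$. Each $h$ in the common kernel of $X$ therefore satisfies $\|hf-f\|_2^2\le8\epsilon^2<\delta^2$. By Lem.~\ref{lem:detect}(i), this kernel is trivial, so $X$ contains a basis of the dual group. On average, $W$ contains at least half of that basis. Hence $r\le2V_1$.
\end{proof}

The use of Thm.~\ref{thm:ns} with a conjugation-invariant length, at the end of the next proof, is an idea of Nikolov et al.\ (2018).

\begin{proof}[Proof of Thm.~\ref{thm:main}(b)]
Take $\mathcal W$ and $M$ from Lem.~\ref{lem:detect}, and define
\[
\ell(g)=\max_{f\in\mathcal W}\|gf-f\|_2.
\]
This function is subadditive and invariant under inversion. Since $\mathcal W$ is $G$-invariant, it is also invariant under conjugation. Put $\epsilon=\delta/(13\kappa)$ and $U=\{g\mid\ell(g)\le6\epsilon\}$. We first show that $U$ is large.

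By Lem.~\ref{lem:net}, $\mathcal W$ contains an $\epsilon$-net $f_1,\dots,f_t$ with $\log t\le D^{O(1)}s^2$. For $g\in G$, let
\[
\Gamma_{ij}(g)=\langle gf_i,f_j\rangle=\E_{c,M}\,M(cg,f_i)f_j(c).
\]
Estimate these expectations using $J=\lceil\epsilon^{-4}\ln(4t^2)\rceil$ independent pairs $(c_l,M_l)$. For each $g$, Hoeffding's inequality shows that all $t^2$ estimates are within $\epsilon^2$ with probability at least $1/2$. Fix a sample that achieves this for at least half of the elements $g$.

The estimates depend on $g$ only through the rows $(M_l(c_lg,f_i))_{i\le t}$, for $l\le J$. By tameness, there are at most $(2^Bt^p)^J$ possibilities. So there is a set $S\subseteq G$ of density at least $\frac12(2^Bt^p)^{-J}$ on which each $\Gamma_{ij}$ varies by at most $2\epsilon^2$.

Let $g,g'\in S$. Given $i$, choose $j$ with $\|gf_i-f_j\|_2\le\epsilon$. Then
\[
\|g'f_i-f_j\|_2^2=\|gf_i-f_j\|_2^2+2\Gamma_{ij}(g)-2\Gamma_{ij}(g')\le5\epsilon^2,
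\]
so $\|gf_i-g'f_i\|_2\le4\epsilon$. As the $f_i$ form an $\epsilon$-net, $\ell(g^{-1}g')\le6\epsilon$. Thus $|U|\ge|S|$, and
\[
\log_2(|G|/|U|)\le1+J(B+p\log_2t)\le D^{O(1)}s^4.
\]

Now let $g,h\in U$ and $K=\langle g,h\rangle$. A commutator with $g^{\pm1}$ or $h^{\pm1}$ has length at most $12\epsilon$. By Thm.~\ref{thm:ns}, every element of $[K,K]$ has length at most $12\kappa\epsilon<\delta$. Lem.~\ref{lem:detect}(i) forces $[K,K]$ to be trivial, so $g$ and $h$ commute. The conjugation-invariant set $U$ therefore generates an abelian normal subgroup of index at most $|G|/|U|$. Since $D\le2d$, a sufficiently large absolute constant $C$ gives both parts of the theorem.
\end{proof}

\section{Transformers computing products}\label{app:upper}

\begin{proof}[Proof of Prop.~\ref{prop:rep}]
Regard group elements as orthogonal matrices. Divide the coordinates into three $r\times r$ blocks, a flag, and a reference coordinate. For a small $t>0$, set
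\[
x(a)=(a,0,0,1,0),\qquad y(b)=(0,tb,0,-1,0).
\]
In head $(i,j)$, the key is row $i$ of the first block, and the query is $2\sqrt d$ times column $j$ of the second. The value places the flag in entry $(i,j)$ of the third block. At position $2$, the scores are $2t(ab)_{ij}$ and $0$, so the head writes $\tanh(t(ab)_{ij})$.

Take the feed-forward network to be zero, and give each layer normalization gain $1$ and bias $0$. Let $u_c$ subtract the reference coordinate from every entry of the third block and then take the inner product with $c$. Up to a positive factor independent of $c$, its value is $\sum_{i,j}c_{ij}\tanh(t(ab)_{ij})$. After division by $t$, this tends to $\langle c,ab\rangle=r-\frac12|c-ab|^2$ as $t\to0$. The group is finite, so for small enough $t$ the unique maximizer is always $c=ab$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:bool}]
Take $n=2$ and $d=2S$. Store a truth value $v\in\{\pm1\}$ as $(v,-v)$, and a value not yet computed as $(0,0)$. The two embeddings fill their respective input slots. In the first layer, one head with uniform attention and doubled values copies the first token's bits to position $2$. All later heads are zero.

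The feed-forward network of layer $i$ writes the $i$-th gate, using $\operatorname{NAND}(v,w)=1-2\operatorname{ReLU}(v+w-1)$. Before each normalization, the vector at position $2$ has mean zero and a variance independent of the input. We can therefore choose the gain so that normalization leaves it unchanged. Finally, let $u_c$ take the inner product of the output bits with the encoding of $c$.
\end{proof}

\end{document}
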